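\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[english]{babel}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The sharp threshold for global convergence of the projected
Levenberg--Marquardt method on constrained absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact Levenberg--Marquardt method with feasible inexact projections
(ILMM-IP) has only a local theory. It has nevertheless been tested from distant
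starting points on the problem $Ax-|x|=b$, $x\in C$, under the bound
$\|A^{-1}\|<1/3$ known from Newton's method. We determine how far local
convergence can be improved to global convergence on this class, where $C$ is
any closed convex set containing the solution. Let $\theta$ be the relative
tolerance of the projections. We give an explicit function $\rho_*$ such that
the method converges globally when $\theta\le 1/\sqrt2$,
$\|A^{-1}\|<\rho_*(\theta)$, and the residuals of the linear systems satisfy a
summability condition. If either bound is increased, the method can cycle on a
polytope in $\R^4$. With exact solves and exact projections, the condition
$\|A^{-1}\|\le\rho$ guarantees global convergence if and only if $\rho\le1/3$.
In contrast, the exact projected Newton method terminates whenever
$\|A^{-1}\|\le0.39$. Thus the Levenberg--Marquardt regularization strictly
reduces the range of guaranteed convergence.
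\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the constrained absolute value equation (CAVE): find $x\in\R^n$ with
\begin{equation}\label{eq:prob}
x\in C,\qquad f(x):=Ax-|x|-b=0,
\end{equation}
where $C\subset\R^n$ is closed and convex, $A\in\R^{n\times n}$, $b\in\R^n$, and
the absolute value is taken componentwise. If $\|A^{-1}\|<1$, then $f$ has a
unique zero $x_*$, and we always assume that $x_*\in C$. Absolute value
equations are closely related to linear complementarity problems; see
\cite{MM2006} and the survey \cite{Hladik2024}. Their constrained version serves
as the test problem for the methods with feasible inexact projections in
\cite{OF2020,OO2021}.

At an iterate $x_k\in C$, a projected Levenberg--Marquardt method selects a
generalized Jacobian $V_k\in\partial f(x_k)$, computes $d_k$ from
\begin{equation}\label{eq:lm}
(V_k^TV_k+\mu_kI)d_k=-V_k^Tf(x_k)+r_k,
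\end{equation}
where $r_k$ is a residual, and projects the \emph{trial point} $x_k+d_k$ onto
$C$. For smooth equations, Kanzow, Yamashita and Fukushima \cite{KYF2004}
analyzed this scheme under a local error bound. Gon\c{c}alves, Gon\c{c}alves and
Oliveira \cite{GGO2019} allowed inexact projections with a relative tolerance
$\theta$. They proved local convergence, and showed that the accumulation points
of a variant with line search are stationary. De Oliveira and Oliveira
\cite{OO2021} proposed the nonsmooth version ILMM-IP, with
$\mu_k=\eta\|V_k^Tf(x_k)\|^\sigma$, and gave a local analysis. In their
experiments, full steps are taken from distant starting points on CAVEs with
$\|A^{-1}\|<1/3$ and $\theta=10^{-2}$.

The constant $1/3$ comes from the generalized Newton method, that is, from the
case $\mu_k=0$, $C=\R^n$. Mangasarian \cite{Mangasarian2009} proved its global
convergence for $\|A^{-1}\|<1/4$. Griewank, Bernt, Radons and Streubel
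\cite{GBRS2015} and Bello Cruz, Ferreira and Prudente \cite{BFP2016} obtained
$1/3$, and the latter authors report numerical evidence that their condition can
be relaxed. Newton cycles are known, for instance, with $\|A^{-1}\|=5/8$; see
\cite{GBRS2015} and \cite[Section~6]{RR2020}. Other sufficient conditions appear
in \cite{Guo2024,RR2020}, and a Levenberg--Marquardt method for the
unconstrained equation is studied in \cite{Iqbal2015}. These results do not
treat regularization and projection together.

In this study, we find the exact threshold for the ILMM-IP. For
$0\le\theta\le1/\sqrt2$, let
\begin{equation}\label{eq:rhostar}
\rho_*(\theta):=\min\left\{\frac{\sqrt{(1-t^2)^2+4s^2}}{1+t^2+2\sqrt{1+s^2}}
\ :\ 0\le s\le t\le1,\quad t(t-s)\le\theta^2(1+s^2)\right\}.
\end{equation}
This function is positive and nonincreasing, and $\rho_*(0)=1/3$. Its values at
$\theta=0.1$, $0.5$ and $1/\sqrt2$ are approximately $0.327$, $0.214$ and
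$0.129$. For all $\eta,\sigma>0$, we prove the following.
\begin{itemize}
\item If $\theta\le1/\sqrt2$, $\|A^{-1}\|<\rho_*(\theta)$, and the residuals
satisfy the summability condition (A2) below, then the ILMM-IP converges from
every feasible point (Theorem~\ref{th:global}). The same argument gives a
convergence ball for square Lipschitz systems whose generalized Jacobians stay
close to a nonsingular matrix (Corollary~\ref{cor:ball}).
\item If $\theta\le1/\sqrt2$ and $\rho>\rho_*(\theta)$, or if $\theta>1/\sqrt2$
and $\rho>0$, then the method can cycle on a CAVE in $\R^4$ with
$\|A^{-1}\|\le\rho$, even with $r_k=0$ (Theorem~\ref{th:cycle}).
\item With exact solves and projections, $\|A^{-1}\|\le\rho$ guarantees global
convergence if and only if $\rho\le1/3$ (Theorems~\ref{th:third} and
\ref{th:cycle}). If the regularization is removed, the method terminates
whenever $\|A^{-1}\|\le0.39$ (Proposition~\ref{pr:newton}).
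\end{itemize}
So the constant $1/3$ is not sharp for the method for which it was derived, but
it is sharp for the projected Levenberg--Marquardt method.

The threshold is the point at which one step can increase the distance to $x_*$.
The main task is to close such a step into a cycle. We add one variable that
makes the method behave like alternating projections, and use it to rotate the
error back with an arbitrarily small loss of length. The idea of rotating with
little loss is borrowed from the counterexamples of Baillon \cite{Baillon1978}
for gradient flows and Hundal \cite{Hundal2004} for alternating projections. A
second added variable, of negligible size, forces the rule for $\mu_k$ to return
the values that the cycle needs.

Section~\ref{sec:not} fixes the notation and explains the geometry behind
\eqref{eq:rhostar}. Section~\ref{sec:conv} states the method and proves the
convergence results. Section~\ref{sec:cycles} constructs the cycles, and
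Section~\ref{sec:concl} discusses what remains open.

\section{Notations and definitions}\label{sec:not}

We use the Euclidean norm for vectors and the induced norm for matrices, and
$B_\delta(x)$ is the closed ball of radius $\delta$ about $x$. The subscript $i$
denotes a component. When the plane is identified with $\mathbb{C}$, the
imaginary unit is $\ii$, $|p|$ is the modulus, and
$\langle p,p'\rangle=\mathrm{Re}(\bar pp')$.

The Clarke generalized Jacobian \cite{Clarke1990} is denoted by $\partial f$.
For \eqref{eq:prob}, $\partial f(x)$ consists of the matrices $A-D$, where $D$
is diagonal, $D_{ii}=\sgn x_i$ if $x_i\ne0$, and $D_{ii}\in[-1,1]$ otherwise. In
particular, $Dx=|x|$. If $\|A^{-1}\|\le\rho<1$ and $D$ is any matrix with
$\|D\|\le1$, then $\|(A-D)x\|\ge(1/\rho-1)\|x\|$. Hence
\begin{equation}\label{eq:beta}
\|(A-D)^{-1}\|\le\beta:=\frac{\rho}{1-\rho}.
\end{equation}

Let $R(s,t)$ be the quotient in \eqref{eq:rhostar}. Given $0\le s\le t\le1$,
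consider the complex numbers
\begin{equation}\label{eq:config}
e=1,\qquad d=\frac{2(-1+\ii s)}{1+t^2},\qquad u=e+d,\qquad
z=e+\frac{2(-1+\ii t)}{1+t^2}.
\end{equation}
They will represent the current error, the step, the error of the trial point,
and the next error. We have $|z|=1$, $|d|\le2$ and $z-u=2\ii(t-s)/(1+t^2)$. A
direct computation gives
\begin{equation}\label{eq:config2}
R(s,t)=\frac{|u|}{1+|d|},\qquad
\langle u-z,y-z\rangle\le\frac{t(t-s)}{1+s^2}\,|d|^2
\quad\text{whenever }\mathrm{Im}\,y\ge0.
\end{equation}

\begin{proposition}\label{pr:bounds}
For $0\le\theta\le1/\sqrt2$, we have $\rho_*(\theta)>0$ and
\[
\frac{1-4\theta^2}{3}\le\rho_*(\theta)\le\frac{1-\theta^2}{3+\theta^2}.
\]
\end{proposition}
\begin{proof}
The function $R$ vanishes only at $(0,1)$, which is infeasible in
\eqref{eq:rhostar}. The upper bound is $R(0,\theta)$. For a feasible pair,
\eqref{eq:config2} with $y=0$ gives
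$|u|\ge\langle u,z\rangle\ge1-\theta^2|d|^2$. Since $|d|\le2$, the lower bound
follows.
\end{proof}

The next result says that the planar configurations \eqref{eq:config} are the
worst ones.

\begin{proposition}\label{pr:geom}
Let $0\le\theta\le1/\sqrt2$, let $e,u,z\in\R^n$ satisfy $\|u\|<1=\|e\|\le\|z\|$,
and put $d=u-e$. If
\begin{equation}\label{eq:two}
\langle z-u,z\rangle\le\theta^2\|d\|^2,\qquad
\langle z-u,z-e\rangle\le\theta^2\|d\|^2,
\end{equation}
then $\|u\|\ge\rho_*(\theta)(1+\|d\|)$.
\end{proposition}
\begin{proof}
Both left-hand sides in \eqref{eq:two} are convex in $z$ and vanish at $z=u$.
Moving $z$ towards $u$, we may assume that $\|z\|=1$. Put
$u_1=-\langle u,e\rangle$ and $z_1=-\langle z,e\rangle$. Let $u_2,z_2$ be the
norms of the parts of $u,z$ orthogonal to $e$. Then $\|d\|^2=(1+u_1)^2+u_2^2$.

Suppose that $u_1<0$. Then $\|d\|^2\le1+\|u\|^2$, and the first inequality in
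\eqref{eq:two} gives $1-\|u\|\le\theta^2(1+\|u\|^2)$. Thus $(s,t)=(\|u\|,1)$ is
feasible in \eqref{eq:rhostar}, and
\[
\rho_*(\theta)\le\frac{\|u\|}{1+\sqrt{1+\|u\|^2}}\le\frac{\|u\|}{1+\|d\|}.
\]

Now suppose that $u_1\ge0$. Let $c=\sqrt{1-u_1^2}>u_2$ and
$\lambda=u_1(1-u_2/c)\in[0,1]$. Adding the inequalities \eqref{eq:two} with
weights $1-\lambda$ and $\lambda$, we obtain
\begin{align*}
\theta^2\|d\|^2&\ge1-u_1z_1-u_2z_2+\lambda(z_1-u_1)
=1-\lambda u_1-\frac{u_2}{c}(u_1z_1+cz_2)\\
&\ge1-\lambda u_1-\frac{u_2}{c}=c(c-u_2),
\end{align*}
because $(u_1,c)$ and $(z_1,z_2)$ are unit vectors. Dividing by $(1+u_1)^2$
shows that the pair $s=u_2/(1+u_1)$, $t=c/(1+u_1)$ is feasible. Finally,
$1+t^2=2/(1+u_1)$ and $1-t^2=2u_1/(1+u_1)$, so $R(s,t)=\|u\|/(1+\|d\|)$.
\end{proof}

\section{Global convergence of the method with feasible inexact projections}
\label{sec:conv}

We first recall the projection and the method used in \cite{OO2021}.

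\begin{definition}\label{def:proj}
Let $\epsilon\ge0$. A point $x'\in C$ is an \emph{$\epsilon$--projection} of $x$
onto $C$ if $\langle x-x',y-x'\rangle\le\epsilon$ for all $y\in C$.
\end{definition}

The orthogonal projection $P_C(x)$ is an $\epsilon$--projection for every
$\epsilon\ge0$, and it is the only one for $\epsilon=0$.

\medskip
\hrule
\begin{algorithm}\label{alg}
\textbf{ILMM-IP}
\begin{description}
\item[Step 0.] Take $\eta,\sigma>0$, $\theta\ge0$,
$\{\theta_k\}\subset[0,\theta]$ and $x_0\in C$. Put $k=0$.
\item[Step 1.] Stop if $f(x_k)=0$.
\item[Step 2.] Choose $V_k\in\partial f(x_k)$, put
$\mu_k=\eta\|V_k^Tf(x_k)\|^\sigma$, and find $d_k$ satisfying \eqref{eq:lm}.
\item[Step 3.] Let $x_{k+1}$ be any $\theta_k^2\|d_k\|^2$--projection of
$x_k+d_k$ onto $C$. Increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}
\hrule
\medskip

\begin{remark}\label{rem:rules}
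The parameters in \cite{OO2021} are restricted to $\eta\ge1$, $\sigma<1$ and
$\theta_k<\theta$. Our results and proofs also apply to the rule
$\mu_k=\eta\|f(x_k)\|^\sigma$, which for $\sigma=2$ includes the choices of
\cite{GGO2019,KYF2004}.
\end{remark}

The convergence theorem holds for a class larger than \eqref{eq:prob}. Its
assumptions are as follows.
\begin{itemize}
\item[\textbf{(A0)}] $f(x)=Ax-g(x)$, where $\|A^{-1}\|\le\rho<1$ and
$g:\R^n\to\R^n$ is Lipschitz with constant $1$.
\item[\textbf{(A1)}] The unique zero $x_*$ of $f$ belongs to $C$.
\item[\textbf{(A2)}] $\|r_k\|\le\nu_k\mu_k\|x_k-x_*\|$, where $\nu_k\ge0$ and
$\sum_k\sqrt{\nu_k}<\infty$.
\end{itemize}
Condition (A2) has the form of assumption (H3) in \cite{OO2021}. It can be
enforced without knowing $x_*$, since $\|f(x_k)\|\le(\|A\|+1)\|x_k-x_*\|$. The
choice $\nu_k=\|x_k-x_*\|^{\sigma/2}$ allowed there is suitable only for a local
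analysis, because far from $x_*$ it accepts $d_k=0$.

We study one step after scaling the error to length one. The data are a matrix
$D$, vectors $e,\Delta$ and a number $\mu$ such that
\begin{equation}\label{eq:data}
\|e\|=1,\qquad\|\Delta\|\le1,\qquad\|D\|\le1,\qquad\mu\ge0.
\end{equation}
They determine
\begin{equation}\label{eq:step}
V=A-D,\qquad d=-(V^TV+\mu I)^{-1}V^T(Ae-\Delta),\qquad u=e+d,\qquad
w=\Delta-De.
\end{equation}
The first lemma locates the trial point by bounds that involve neither $\mu$ nor
$\|A\|$.

\begin{lemma}\label{le:trial}
Let $\|A^{-1}\|\le\rho\le1/3$ and assume \eqref{eq:data}--\eqref{eq:step}. Then
$d\ne0$, and at least one of the following holds:
\begin{itemize}
\item[(a)] $\|u\|^2+\|d\|^2\le1$;
\item[(b)] $\|u\|\le2\beta$ and $\|d\|^2\le1+2\beta$;
\item[(c)] $\|u\|\le2\beta$ and $\|u\|\le\rho(1+\|d\|)$.
\end{itemize}
Moreover, if (a) fails, then $\|Vu\|^2\le\langle Vu,w\rangle$.
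\end{lemma}
\begin{proof}
Since $\|Ae-\Delta\|\ge1/\rho-1>0$ and $V$ is nonsingular, $d\ne0$. Put
$v=Ae-\Delta+Vd$. Then
\[
v=Vu-w=Au-Dd-\Delta,\qquad V^Tv=-\mu d.
\]
Together with \eqref{eq:beta}, the last identity gives
\begin{equation}\label{eq:v}
\|v\|\le\beta\mu\|d\|,\qquad\langle Vu,v\rangle=-\mu\langle u,d\rangle.
\end{equation}
If $\langle u,d\rangle\le0$, then (a) follows from $\|u-d\|=1$. So assume that
$\langle u,d\rangle>0$. By \eqref{eq:v}, $\|Vu\|^2\le\langle Vu,w\rangle$. Hence
$\|Vu\|\le\|w\|\le2$ and $\|u\|\le2\beta$.

If $\langle u,d\rangle\le\beta\|u\|\|d\|$, then
\[
1=\|u-d\|^2\ge\|u\|^2-2\beta\|u\|\|d\|+\|d\|^2\ge(1-\beta^2)\|d\|^2.
\]
Since $\beta\le1/2$, we have $(1+2\beta)(1-\beta^2)\ge1$, and (b) follows.

If $\langle u,d\rangle>\beta\|u\|\|d\|$, then \eqref{eq:v} yields
\[
\langle Au,v\rangle=\langle Vu,v\rangle+\langle Du,v\rangle
\le-\mu\langle u,d\rangle+\beta\mu\|u\|\|d\|\le0.
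\]
Therefore $\|u\|/\rho\le\|Au\|\le\|Au-v\|=\|Dd+\Delta\|\le1+\|d\|$, which is (c).
\end{proof}

\begin{lemma}\label{le:decrease}
Let $\theta\le1/\sqrt2$ and $\|A^{-1}\|\le\rho<\rho_*(\theta)$. If
\eqref{eq:data}--\eqref{eq:step} hold and $z$ satisfies \eqref{eq:two}, then
$\|z\|<1$. Moreover, for every $\bar\mu\ge0$ there is $q<1$, depending only on
$A$, $\theta$ and $\bar\mu$, such that $\|z\|\le q$ whenever $\mu\le\bar\mu$.
\end{lemma}
\begin{proof}
By Proposition~\ref{pr:bounds}, $\rho<(1-\theta^2)/(3+\theta^2)\le1/3$. The
strict inequality is equivalent to
\begin{equation}\label{eq:small}
2\beta+\theta^2(1+2\beta)<1.
\end{equation}
Thus $\|u\|<1$ in all three cases of Lemma~\ref{le:trial}. Suppose that
$\|z\|\ge1$. The first inequality in \eqref{eq:two} gives
$\theta^2\|d\|^2\ge\|z\|(\|z\|-\|u\|)\ge1-\|u\|$, that is,
\begin{equation}\label{eq:bad}
\|u\|+\theta^2\|d\|^2\ge1.
\end{equation}
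In case (a), $\|u\|\le\sqrt{1-\|d\|^2}<1-\|d\|^2/2$, which contradicts
\eqref{eq:bad}. In case (b), \eqref{eq:small} contradicts \eqref{eq:bad}. Case
(c) contradicts Proposition~\ref{pr:geom}. Hence $\|z\|<1$.

The admissible tuples $(e,\Delta,D,\mu,z)$ with $\mu\le\bar\mu$ form a compact
set. We take $q$ to be the maximum of $\|z\|$ on this set.
\end{proof}

We can now prove global convergence.

\begin{theorem}\label{th:global}
Suppose that (A0)--(A2) hold, $\theta\le1/\sqrt2$ and $\rho<\rho_*(\theta)$.
Then, for every $x_0\in C$, Algorithm~\ref{alg} either stops at $x_*$ or
generates a sequence converging to $x_*$ with
\[
\limsup_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}<1.
\]
Every iteration with $r_k=0$ strictly decreases the distance to $x_*$.
\end{theorem}
\begin{proof}
Fix $k$ with $\delta_k:=\|x_k-x_*\|>0$, and put
\[
e=\frac{x_k-x_*}{\delta_k},\qquad\Delta=\frac{g(x_k)-g(x_*)}{\delta_k},\qquad
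D=A-V_k,\qquad\mu=\mu_k,\qquad z=\frac{x_{k+1}-x_*}{\delta_k}.
\]
Then \eqref{eq:data} holds. Define $d,u$ by \eqref{eq:step}, and let
$\tilde d=d_k/\delta_k$ and $\tilde u=e+\tilde d$. Since $x_*,x_k\in C$, Step~3
gives
\begin{equation}\label{eq:tilde}
\langle z-\tilde u,z-y\rangle\le\theta^2\|\tilde d\|^2,\qquad y\in\{0,e\}.
\end{equation}
If $r_k=0$, this is \eqref{eq:two}, and Lemma~\ref{le:decrease} proves the last
assertion.

In general, (A2) gives $\|\tilde d-d\|\le\nu_k$. Let $k$ be so large that
$\nu_k\le1$. Lemma~\ref{le:decrease}, applied with $u$ in place of $z$, shows
that $\|u\|<1$. Hence $\|d\|\le2$, $\|\tilde u\|\le2$ and $\|\tilde d\|\le3$. By
\eqref{eq:tilde} with $y=0$, $\|z\|\le\|\tilde u\|+\theta\|\tilde d\|\le5$. It
follows that
\[
\langle z-u,z-y\rangle\le\theta^2\|\tilde d\|^2+6\nu_k
\le\theta^2\|d\|^2+9\nu_k,\qquad y\in\{0,e\}.
\]
If $\|z-u\|\le3\sqrt{\nu_k}$, put $z'=u$. Otherwise put $z'=z-\lambda(z-u)$,
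where $\lambda=3\sqrt{\nu_k}/\|z-u\|$. In the second case,
$\lambda\|z-u\|^2\ge9\nu_k$, and so
\[
\langle z'-u,z'-y\rangle
=(1-\lambda)\big(\langle z-u,z-y\rangle-\lambda\|z-u\|^2\big)
\le\theta^2\|d\|^2.
\]
In both cases $z'$ satisfies \eqref{eq:two} and $\|z-z'\|\le3\sqrt{\nu_k}$.

The first part of Lemma~\ref{le:decrease} now gives
$\delta_{k+1}\le(1+3\sqrt{\nu_k})\delta_k$ for all large $k$. By (A2), $\{x_k\}$
is bounded, and hence so is $\{\mu_k\}$. The second part then gives
$\delta_{k+1}\le(q+3\sqrt{\nu_k})\delta_k$ for all large $k$, with $q<1$.
\end{proof}

The same argument gives a convergence ball for general square systems. Unlike
the radius in \cite{OO2021}, it does not involve $\eta$, $\sigma$, or the
Lipschitz constant of $f$.

\begin{corollary}\label{cor:ball}
Let $f$ be a locally Lipschitz map into $\R^n$, defined on an open subset of
$\R^n$ containing $C\cup B_\delta(x_*)$, where $x_*\in C$ and $f(x_*)=0$. Let
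$\theta\le1/\sqrt2$. Suppose that a nonsingular matrix $A$ and a number $\ell>0$
satisfy $\ell\|A^{-1}\|<\rho_*(\theta)$ and
\[
\|V-A\|\le\ell\qquad\text{for all }x\in B_\delta(x_*),\ V\in\partial f(x).
\]
Then Algorithm~\ref{alg} with $r_k=0$ stops at $x_*$ or converges to it
Q-linearly from every $x_0\in C\cap B_\delta(x_*)$.
\end{corollary}
\begin{proof}
By the mean value theorem \cite[Proposition~2.6.5]{Clarke1990}, the map
$g(x)=(Ax-f(x))/\ell$ is Lipschitz with constant $1$ on the ball. Apply
Lemma~\ref{le:decrease} as in the previous proof, with $A/\ell$, $V_k/\ell$ and
$\mu_k/\ell^2$ in place of $A$, $V_k$ and $\mu_k$. The distances to $x_*$
decrease, so the iterates stay in the ball and $\{\mu_k\}$ is bounded. The
second part of the lemma gives the rate.
\end{proof}

\begin{remark}
For a constant tolerance $\theta_k=\theta\in(0,1/\sqrt2]$, the linear rate cannot
be improved. Take $n=1$, $A$ large, $b=A-1$, $C=[1,2]$ and $r_k=0$. For $x_k$
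near $x_*=1$, the point $x_{k+1}=1+\theta|d_k|$ is allowed in Step~3, and the
ratio of successive errors tends to $\theta$. Thus the superlinear order stated
in \cite{OO2021} needs a further condition on $\{\theta_k\}$; compare
\cite[Theorem~7]{GGO2019}.
\end{remark}

For CAVEs and exact computations, the threshold value itself is also admissible.

\begin{theorem}\label{th:third}
Consider problem \eqref{eq:prob} with $\|A^{-1}\|\le1/3$ and $x_*\in C$. If
$\theta=0$ and $r_k=0$ for all $k$, then Algorithm~\ref{alg} stops at $x_*$ or
converges to it from every $x_0\in C$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:trial} with $\beta=1/2$ gives $\|u\|\le1$. Since $P_C$ is
nonexpansive, $\|x_k-x_*\|$ is nonincreasing. Suppose that its limit is
positive. The sequences $\{x_k\}$, $\{V_k\}$ and $\{\mu_k\}$ are bounded, and
$\partial f$ has a closed graph. Passing to a subsequence, we obtain two
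consecutive exact steps $x\to x'\to x''$ whose three points are at the same
positive distance from $x_*$.

Normalize the first step as in the proof of Theorem~\ref{th:global}. From
$1=\|z\|^2\le\langle u,z\rangle$ and $\|u\|\le1$, we get $z=u$. Thus case (a) of
Lemma~\ref{le:trial} fails, and so $\|Vu\|^2\le\langle Vu,w\rangle$. As
$\|Vu\|\ge2\ge\|w\|$, it follows that $Vu=w$ and $\|w\|=2$. Now the relations
$\|w+Du\|=\|Au\|\ge3$ and $\|\Delta-De\|=2$ force
\[
Du=w/2=\Delta=-De.
\]
The diagonal contraction $D$ thus preserves the norms of $e$ and $u$. Hence
$D^2e=e$ and $D^2u=u$, and therefore $u=-e$.

Since $Dx=|x|$, the identity $\Delta=-De$ reads $2|x|=|x_*|+Dx_*$. It implies
that $x_i\in\{0,(x_*)_i\}$ for every $i$. The second step gives the same
conclusion for $x'$. Choose $i$ with $x_i\ne(x_*)_i$. Then $x_i=0\ne(x_*)_i$,
and $u=-e$ gives $x'_i=2(x_*)_i$, a contradiction.
\end{proof}

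\section{Cycling examples}\label{sec:cycles}

In this section, we show that neither bound in Theorem~\ref{th:global} can be
increased. We begin with one step in the plane that moves away from the solution.

\begin{definition}\label{def:exp}
An \emph{expanding step} for $(\rho,\theta)$ consists of the following data:
\begin{itemize}
\item a map $f_0(x)=A_0x-|x|-b_0$ on $\R^2$ with $\|A_0^{-1}\|\le\rho$, whose
zero $a$ has positive entries;
\item a unit vector $e$ such that $a+e$ has no zero entry, and a number
$\mu_*>0$;
\item a vector $z$ with $\|z\|>1$, and a linear isometry of the plane onto
$\mathbb{C}$ under which $e=1$ and $z=|z|\exp(\ii\alpha)$ with $0<\alpha\le\pi$.
\end{itemize}
Let $a+u$ be the trial point for $f_0$ at $a+e$, with parameter $\mu_*$ and zero
residual. Let
\begin{equation}\label{eq:sector}
S=\{r\exp(\ii\varphi):0\le r\le|z|,\ 0\le\varphi\le\alpha\}.
\end{equation}
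We require one of the following two conditions:
\begin{itemize}
\item[\textbf{(E1)}] $u=\lambda z$ for some $\lambda>1$;
\item[\textbf{(E2)}] $\langle u-z,y-z\rangle<\theta^2\|u-e\|^2$ for all $y\in S$.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:exp}
Let $0<\rho<1$. An expanding step exists in each of the following cases:
\begin{itemize}
\item[(i)] $\rho>1/3$; here (E1) holds and $A_0$ is diagonal;
\item[(ii)] $0<\theta\le1/\sqrt2$ and $\rho>\rho_*(\theta)$;
\item[(iii)] $\theta>1/\sqrt2$; here $a+S$ lies in the open positive quadrant.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Take $A_0=-\rho^{-1}I$, $a=(1-\xi,1)$ and $e=(-1,0)$, with $\xi>0$ small. For
every $\mu_*>0$ we have $u=(u_1,0)$, and
\[
\lim_{\mu_*\to0}u_1=\frac{2\rho(1-\xi)}{1-\rho}>1.
\]
Fix $\mu_*$ such that $u_1>1$, and take $z=((1+u_1)/2,0)$.

(ii) Take a minimizer $(s,t)$ in \eqref{eq:rhostar}. If $s<t$, decrease $t$
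slightly. We then have $R(s,t)<\rho$ and $t(t-s)<\theta^2(1+s^2)$. Define
$e,d,u,z$ by \eqref{eq:config}, and note that $u\ne0$ and $\arg z\in[\pi/2,\pi]$.
By \eqref{eq:config2}, the strict inequality in (E2) holds on the compact set
$\{y:|y|\le2,\ \mathrm{Im}\,y\ge0\}$. It persists when $z$ is multiplied by a
number slightly larger than one, and we make this replacement.

It remains to produce $u$ from an absolute value equation. The unit vectors $e$
and $d/\|d\|$ are distinct, so a reflection exchanges them. Choose orthonormal
coordinates in which this reflection is $D=\diag(-1,1)$ and $e=(e_1,e_2)$ has
$e_1<0$. Then $Dd=\|d\|e$. For small $\xi>0$, put $a=((1-\xi)|e_1|,2)$. The
signs of $a+e$ are given by $D$, and
\[
\Delta:=|a+e|-|a|=((1-2\xi)e_1,e_2).
\]
Let $A_0$ be the positive multiple of a rotation that maps $u$ to $Dd+\Delta$,
and let $b_0=A_0a-a$. As $\xi\to0$,
\[
\|A_0^{-1}\|=\frac{\|u\|}{\|Dd+\Delta\|}\longrightarrow
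\frac{\|u\|}{1+\|d\|}=R(s,t)<\rho.
\]
Fix $\xi$ with $\|A_0^{-1}\|<\rho$. Since $(A_0-D)d=\Delta-A_0e=-f_0(a+e)$, the
trial point for parameter zero is $a+u$. By continuity, (E2) also holds for the
trial point with a small parameter $\mu_*>0$.

(iii) Choose $\alpha\in(0,\pi/2)$ with $\theta^2(1+\cos\alpha)>1$. For large $L$,
take
\[
A_0=I+\diag(L,L^3),\quad a=(3,3),\quad e=(\cos\alpha,\sin\alpha),\quad
\mu_*=L^4,\quad z=(1+1/L,0).
\]
As $L\to\infty$, we have $\|A_0^{-1}\|\to0$ and $u\to(\cos\alpha,0)$. The sector
$S$ lies in the compact set $\{y:\|y\|\le2,\ y_1\ge0\}$. Uniformly on this set,
the left-hand side of (E2) tends to $(1-\cos\alpha)(1-y_1)\le1-\cos\alpha$. The
right-hand side tends to $\theta^2\sin^2\alpha>1-\cos\alpha$.
\end{proof}

The next lemma builds the return path from $z$ to $e$. It is a discrete
logarithmic spiral, lifted slightly above the plane.

\begin{lemma}\label{le:spiral}
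Let $z=|z|\exp(\ii\alpha)$ with $|z|>1$ and $0<\alpha\le\pi$, and let $S$ be as
in \eqref{eq:sector}. There is $K>0$ with the following property. For every
small $\tau>0$, there are an integer $N\ge1$ and distinct points
$Q_j=(p_j,h_j)\in S\times(0,K\tau]$, $0\le j\le N$, such that, with
$\mathcal Q=\{0,Q_0,\dots,Q_N\}$:
\begin{itemize}
\item[(a)] $p_0=1$, $|p_0|<\dots<|p_N|$, and $p_N\to z$ as $\tau\to0$;
\item[(b)] $\langle p_{j+1}-p_j,p-p_j\rangle<h_j(h-h_j)$ for $0\le j<N$ and
$(p,h)\in\mathcal Q\setminus\{Q_j\}$;
\item[(c)] $|p_N-p|\le K(|p_N|-|p|)$ and $h_N-h\le K\tau|p_N-p|$ for
$(p,h)\in\mathcal Q$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $M=\alpha/\ln|z|$. For $p=r\exp(\ii\varphi)\in S\setminus\{0\}$, define
\[
\psi(p)=r\exp(M\varphi),\qquad G(p)=(1+\ii M)\exp(M\varphi+\ii\varphi),
\]
and put $\psi(0)=0$. If $p'=r'\exp(\ii(\varphi+\omega))\in S$, with
$\omega\in[-\pi,\pi]$ the difference of the arguments, then
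$\langle G(p),p'\rangle=r'\exp(M\varphi)(\cos\omega+M\sin\omega)$. The function
$\exp(-M\omega)(\cos\omega+M\sin\omega)$ has derivative
$-(1+M^2)\exp(-M\omega)\sin\omega$, so its maximum on $[-\pi,\pi]$ is its value
$1$ at zero. Thus $\langle G(p),p'\rangle\le\psi(p')$, with equality for $p'=p$.
Consequently,
\begin{equation}\label{eq:subgrad}
\langle G(p),p'-p\rangle\le\psi(p')-\psi(p),\qquad p'\in S.
\end{equation}

Put $p_0=1$. As long as $p_j\in S$, define $\psi_j=\psi(p_j)$,
$h_j=\tau\psi_j^2$, and
\[
p_{j+1}=p_j+2\tau^2\psi_j^3G(p_j)=p_j\big(1+\gamma_j(1+\ii M)\big),\qquad
\gamma_j=\frac{2\tau^2\psi_j^4}{|p_j|^2}.
\]
We have $2\tau^2\le\gamma_j=O(\tau^2)$, where all implied constants depend only
on $z$. Since $|p_{j+1}|\ge(1+\gamma_j)|p_j|$, there is a first index $N$ with
$p_{N+1}\notin S$. Each step increases $\ln|p_j|$ by $\gamma_j+O(\gamma_j^2)$,
and the continuously measured argument by $M\gamma_j+O(\gamma_j^2)$. Hence
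\[
\arg p_j=(M+O(\tau^2))\ln|p_j|,\qquad j\le N+1.
\]
As $p_N\in S$, $p_{N+1}\notin S$ and $\alpha=M\ln|z|$, this proves (a). It is
also clear that $0<\psi_0<\dots<\psi_N$ and $h_j=O(\tau)$.

Let $(p,h)\in\mathcal Q\setminus\{Q_j\}$. Then $h=\tau\psi(p)^2$ and
$\psi(p)\ne\psi_j$. By \eqref{eq:subgrad},
\[
\langle p_{j+1}-p_j,p-p_j\rangle\le2\tau^2\psi_j^3(\psi(p)-\psi_j)
<\tau^2\psi_j^2(\psi(p)^2-\psi_j^2)=h_j(h-h_j),
\]
which is (b). The first inequality in (c) is trivial for $p=0$. For the other
points, it follows by summing
\[
|p_{j+1}-p_j|=\sqrt{1+M^2}\,\gamma_j|p_j|\le\sqrt{1+M^2}\,(|p_{j+1}|-|p_j|).
\]
Finally, \eqref{eq:subgrad} gives
$h_N-h\le2\tau\psi_N(\psi_N-\psi(p))\le2\tau\psi_N|G(p_N)|\,|p_N-p|$. Since
$\psi$ and $G$ are bounded, the second inequality in (c) follows.
\end{proof}

We now combine the two lemmas to obtain the lower bound.

\begin{theorem}\label{th:cycle}
Let $\eta,\sigma>0$, $0<\rho<1$ and $\theta\ge0$. Suppose that either
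$\theta>1/\sqrt2$, or $\theta\le1/\sqrt2$ and $\rho>\rho_*(\theta)$. Then there
is a problem \eqref{eq:prob} in $\R^4$, with $\|A^{-1}\|\le\rho$ and $C$ a
polytope containing $x_*$ in its interior, on which Algorithm~\ref{alg} with
$r_k=0$ and $\theta_k=\theta$ has a periodic run that does not reach $x_*$. The
map $f$ is affine near $x_*$ and near each iterate, and at most one projection
per period is inexact. Moreover:
\begin{itemize}
\item[(i)] If $\rho>1/3$, the example can be chosen with $A$ diagonal and all
projections exact. In this example, every $x_0\in C$ close enough to the cycle
enters it after one exact iteration.
\item[(ii)] If $\theta>1/\sqrt2$, the example can be chosen with $f$ affine on a
neighborhood of $C$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\rho_*(0)=1/3$, Lemma~\ref{le:exp} provides an expanding step. We use its
case (i) for assertion (i), and its case (iii) for assertion (ii). Points are
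described by their errors, that is, relative to the solution. The constants
$\tau,\Lambda,\zeta,\Gamma$ below are chosen in this order.

\emph{Step 1: an ideal cycle.} Take the points $Q_j\in\R^3$ from
Lemma~\ref{le:spiral}, and write $Q_{-1}=Q_N$. The cycle will be
$Q_N\to\dots\to Q_0\to Q_N$. Define the ideal trial points
\[
Y_0=(u,0),\qquad Y_j=(p_j,0),\quad 1\le j\le N.
\]
Put $\vartheta_j=0$ for all $j$, except that $\vartheta_0=\theta$ under (E2). We
claim that, for small $\tau$,
\begin{equation}\label{eq:strict}
\langle Y_j-Q_{j-1},Q-Q_{j-1}\rangle<\vartheta_j^2\|Y_j-Q_j\|^2,
\qquad0\le j\le N,\quad Q\in\mathcal Q\setminus\{Q_{j-1}\}.
\end{equation}
For $j\ge1$, this is Lemma~\ref{le:spiral}(b). For $j=0$ and $Q=(p,h)$, the
left-hand side is
\begin{equation}\label{eq:closing}
\langle u-p_N,p-p_N\rangle+h_N(h_N-h).
\end{equation}
Under (E2), this differs from $\langle u-z,p-z\rangle$ by a quantity that tends
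to zero uniformly as $\tau\to0$. The claim follows because $S$ is compact and
$\|Y_0-Q_0\|\ge|u-e|$. Under (E1), write
$u-p_N=(\lambda-1)p_N+\lambda(z-p_N)$. By Lemma~\ref{le:spiral}(c) and
$|p_N|\ge1$,
\[
\langle p_N,p-p_N\rangle\le-|p_N|(|p_N|-|p|)\le-|p_N-p|/K.
\]
Thus \eqref{eq:closing} is at most
\[
|p_N-p|\left(-\frac{\lambda-1}{K}+\lambda|z-p_N|+K^2\tau^2\right),
\]
which is negative for small $\tau$. This proves the claim.

Fix such a $\tau$. Then \eqref{eq:strict} is a finite system of strict
inequalities, so it survives small perturbations of all the points. In
particular, after perturbing $p_1,\dots,p_N$ and the corresponding $Y_j$, we may
assume that no $a+p_j$ has a zero entry.

\emph{Step 2: true trial points for prescribed parameters.} Append to $f_0$ the
component $(\Lambda+1)x_3-|x_3|-\Lambda$. Its zero is $x_3=1$, and its value at
error $h\ge0$ is $\Lambda h$. At $Q_j$, prescribe the regularization parameter
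\[
m_0=\mu_*,\qquad m_j=\Lambda,\quad1\le j\le N.
\]
The system \eqref{eq:lm} is block diagonal. The third component of the trial
error at $Q_j$ is $h_jm_j/(\Lambda^2+m_j)$, which tends to zero as
$\Lambda\to\infty$. The planar part equals $u$ for $j=0$, and it equals
$p_j+O(1/\Lambda)$ for $j\ge1$. Hence the true trial errors tend to the ideal
ones. Fix $\Lambda\ge1/\rho$ so large that \eqref{eq:strict} holds for the true
trial errors, and denote these by $Y_j$ from now on.

\emph{Step 3: scaling.} Multiply the right-hand side of the equation, its
solution, and all $Q_j$ by $\zeta>0$. The Jacobians at the cycle points do not
change. The values of $f$ and $V^Tf$ there are multiplied by $\zeta$, and so are
the trial errors for the fixed parameters $m_j$. Thus \eqref{eq:strict} is
preserved. Let $\omega_j$ be the value of $\|V^Tf\|$ at the $j$-th scaled point.
Fix $\zeta$ so small that $\eta\omega_j^\sigma<m_j$ for all $j$.

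\emph{Step 4: making the rule return $m_j$.} Append the component
$(\Gamma+1)x_4-|x_4|-\Gamma$, whose zero is $x_4=1$. Give $Q_j$ the fourth
coordinate
\begin{equation}\label{eq:clock}
c_j=\Gamma^{-2}\sqrt{(m_j/\eta)^{2/\sigma}-\omega_j^2}>0.
\end{equation}
At the resulting point, $\|V^Tf\|^2=\omega_j^2+\Gamma^4c_j^2$, so the algorithm
selects exactly the parameter $m_j$. (For the rule in Remark~\ref{rem:rules},
let $\omega_j$ be the value of $\|f\|$, and replace $\Gamma^{-2}$ by
$\Gamma^{-1}$ in \eqref{eq:clock}.) The first three components of the trial
error are unchanged, and the fourth lies in $[0,c_j]$. Since $c_j\to0$ as
$\Gamma\to\infty$, we can fix $\Gamma\ge1/\rho$ so that \eqref{eq:strict} holds
in $\R^4$. The resulting matrix
\[
A=\diag(A_0,\Lambda+1,\Gamma+1)
\]
satisfies $\|A^{-1}\|\le\rho$, and the solution is $x_*=(\zeta a,\zeta,1)$.
Neither $x_*$ nor any $x_*+Q_j$ has a zero entry, so $f$ is affine near these
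points.

\emph{Step 5: the feasible set.} Since \eqref{eq:strict} holds at $Q=0$, it also
holds at the vertices of a small cube $B$ centered at zero. Put
\[
C=x_*+\mathrm{conv}\big(B\cup\{Q_0,\dots,Q_N\}\big).
\]
The left-hand side of \eqref{eq:strict} is affine in $Q$ and vanishes at
$Q_{j-1}$. Hence the non-strict inequality holds for every $Q\in C-x_*$. By
Definition~\ref{def:proj}, $x_*+Q_{j-1}$ is an admissible successor of $x_*+Q_j$,
and it is the exact projection when $\vartheta_j=0$. This gives the periodic run.

Under (E1), all $\vartheta_j$ vanish. The trial point depends continuously on $x$
near $x_*+Q_j$, so the strict inequalities at the finitely many generators of $C$
persist. The exact projection is therefore still $x_*+Q_{j-1}$, which proves (i).
For (ii), if $B$ and the perturbation in Step~1 are small, then $C$ lies in the
open positive orthant, where $f$ is affine.
\end{proof}

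\begin{remark}
Since \eqref{eq:strict} is strict, for $\theta>0$ the cycle is also admissible
with a constant $\theta_k$ slightly below $\theta$, as required in \cite{OO2021}.
The examples satisfy the local hypotheses (H0)--(H3) of that paper, because
$r_k=0$ and $f$ is affine and nonsingular near $x_*$. Taking $\ell=1$ and a ball
that contains $C$ shows that the constants in Corollary~\ref{cor:ball} are sharp
as well. For the tolerance used in the experiments of \cite{OO2021},
Proposition~\ref{pr:bounds} gives $0.3332\le\rho_*(10^{-2})<0.3333$.
\end{remark}

We finish by showing that the cycles just above $1/3$ are caused by the
regularization. The constant in the next result is not claimed to be optimal.

\begin{proposition}\label{pr:newton}
Consider problem \eqref{eq:prob} with $\|A^{-1}\|\le0.39$ and $x_*\in C$. From
every $x_0\in C$, the projected Newton method
$x_{k+1}=P_C(x_k-V_k^{-1}f(x_k))$, $V_k\in\partial f(x_k)$, reaches $x_*$ in
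finitely many iterations.
\end{proposition}
\begin{proof}
Changing the signs of some variables preserves the form of the problem and
$\|A^{-1}\|$, so we may assume that $x_*\ge0$. Let
$J_k=\{i:(x_k)_i\le0\}$ and $\alpha_k^2=\sum_{i\in J_k}(x_*)_i^2$. Write
$V_k=A-D$, denote the trial point by $x_*+u$, and put $z=x_{k+1}-x_*$. Let $u_+$
and $u_-$ be the positive and negative parts of $u$.

The Newton equation reads $Au=D(u+x_*)-x_*$. For $i\notin J_k$, this gives
$(Au)_i=u_i$. For $i\in J_k$, it gives
\[
(Au)_i^2\le\big(|u_i+(x_*)_i|+(x_*)_i\big)^2
\le u_i^2+4(u_+)_i(x_*)_i+4(x_*)_i^2.
\]
Put $\rho=0.39$. Summing over $i$ and using $\|u\|\le\rho\|Au\|$, we obtain
\begin{equation}\label{eq:newton}
\|u\|^2\le\kappa\,\alpha_k(\|u_+\|+\alpha_k),\qquad
\kappa:=\frac{4\rho^2}{1-\rho^2}<0.72.
\end{equation}
The projection inequality $\langle z-u,z\rangle\le0$ means that
$\|z-u/2\|\le\|u\|/2$. Also, $z_i\le-(x_*)_i$ for $i\in J_{k+1}$. Hence
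$\alpha_{k+1}\le\|z_-\|\le(\|u_-\|+\|u\|)/2$. By \eqref{eq:newton},
\[
\alpha_{k+1}^2\le\frac{\|u_-\|^2+\|u\|^2}{2}=\|u\|^2-\frac{\|u_+\|^2}{2}
\le\Big(\kappa+\frac{\kappa^2}{2}\Big)\alpha_k^2\le0.98\,\alpha_k^2.
\]
The number $\alpha_k$ can take only finitely many values, so it vanishes for some
$k$. Then \eqref{eq:newton} gives $u=0$, and $x_{k+1}=x_*$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined the threshold for global convergence of the ILMM-IP on
absolute value equations with arbitrary closed convex constraints. Under the
residual condition (A2), the method converges when $\theta\le1/\sqrt2$ and
$\|A^{-1}\|<\rho_*(\theta)$. If either bound is increased, it can cycle in
dimension four. Hence no finer analysis of the same iteration can enlarge this
range on the whole class.

The borderline value $\|A^{-1}\|=\rho_*(\theta)$ is settled here only for exact
solves and $\theta=0$. Our examples use badly conditioned matrices and specially
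constructed polytopes, and those with $\rho\le1/3$ use one unfavorable inexact
projection per period. They do not decide whether better thresholds hold under a
bound on the condition number, for a particular projection procedure, or on the
simplex used in \cite{OO2021}.

\end{document}
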